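# Penalties on Victims' Losses in Interdependent Security: When They Suffice, and When a Flat Cap Is the Best of Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to make selfish agents invest in security is to charge them for the losses they suffer. La showed, under a mild condition, that this attains the social optimum when the risk from a neighbor is a function of one average vulnerability. We determine what such penalties achieve when infections travel any number of hops, following a linear branching model on an undirected network. Agents are infinitesimal, differ only in their network position, and face enough direct attacks to justify a first marginal investment.

The answer depends on the curvature $\kappa=pp''/(p')^2$ of the infection probability $p$. First, a common penalty on an agent's total losses can attain the social optimum on every network if and only if $\kappa$ avoids the interval $(1,2)$ above the investment of an isolated agent. Second, if $1<\kappa\le2$ everywhere, then on every network the best such penalty is a flat cap on the infection rate. Its level and cost depend on the network only through the degree distribution. Finally, for $p(a)=(1+a)^{-\zeta}$ with $\zeta\ge1$ and degrees at most $\Delta$, the worst-case inefficiency of the best penalty has order $\Delta^{(\zeta-1)/(\zeta(\zeta+1))}$. With the best proportional penalty, as with no penalty, it has order $\Delta^{(\zeta^2+1)/(\zeta(\zeta+1)^2)}$.

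## I. Introduction

An organization that is broken into becomes a base for attacks on its partners. Its security spending therefore benefits others, and it has no reason to count that benefit. This is the basic problem of *interdependent security* (IDS) [1]. The textbook remedy is to bill each agent for the harm it causes, but that requires tracing infections to their sources.

La [2] found a way around tracing. In a population game on a Chung–Lu graph, he showed that it is enough to bill each agent on the basis of the harm it *suffers*. If the risk from a neighbor is proportional to the $b$-th power of the neighbors' average vulnerability, the right penalty is $b$ times the agent's losses from indirect attacks. He notes that in highly connected networks this is close to $b$ times its total losses. Two examples show why such a rule is attractive.

***E1.*** *Breach reporting:* A regulator learns how often each firm is breached. It does not know the firm's partners or the quality of its defenses.

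***E2.*** *Experience rating:* An insurer sees a client's claims. A long record may mean weak protection or heavy exposure, and the insurer cannot tell which.

The model of [2] summarizes propagation by a function of a single average. We let infections spread from agent to agent and ask: *what is the best penalty that can be based on a victim's own losses, and how good is it?* Under the assumptions of Section III, we prove the following.

1. Penalties on total losses can attain the optimum on every network exactly when the curvature $\kappa$ avoids $(1,2)$ at all investments above that of an isolated agent. In that case one schedule serves all networks (Section V-A).

2. If $1<\kappa\le 2$, no such penalty outperforms a common cap on the infection rate, even when it is tailored to the network (Section V-B). This range contains the power family of Gordon and Loeb [3] and both infection probabilities used in the numerical study of [2].

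3. For that family, we find the exact order of the worst-case inefficiency in the maximum degree. We do so for no penalty, proportional penalties and arbitrary penalties, on both Chung–Lu and general networks. The orders are the same if only indirect losses are penalized (Section VI).

These findings do not contradict [2], whose assumption on risk exposure generally fails in our model once degrees differ. They describe how far its proposal carries over.

Section II reviews earlier work. Sections III and IV set up the model and two lemmas, and Sections V and VI state the results. Section VII works through an example and Section VIII concludes. Proofs are in the appendices.

## II. Related literature

Besides [2], the closest studies are two others by La. In [4], infections travel several hops, protection is binary, and the price of anarchy is bounded tightly in terms of the average degree. In [5], the effect of degree correlations on equilibrium risk is shown to depend on how fast the infection probability decays. DiCicco et al. [6] bound the price of anarchy of a binary inoculation game in terms of the maximum degree. These results concern unregulated equilibria, whereas we optimize over all penalties on losses.

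Other incentive schemes use more information than ours. They rely on messages from the agents [7], on pre-screening of effort [8], [9], or on the network together with the total loss of a cascade [10].

The planner's problem has been studied for epidemic models by Preciado et al. [11] and Mai et al. [12]. We borrow the convexity argument of geometric programming from [11]. The derivative in our Lemma 1 is an infinitesimal form of the key-player formula of Ballester et al. [13].

We also use standard tools from the theory of screening. Guesnerie and Laffont [14] observed that efficiency may require an allocation to fall with an agent's type while incentives force it to rise, and that the best contract then treats all types alike. This conflict is called *non-responsiveness*; see [15] for limits of the conclusion. Ostrizek and Sartori [16] study screening with an aggregate externality and exogenous types.

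Our Theorem 2 is a result of the Guesnerie–Laffont kind, but their argument does not give it. Here an agent's type is its attack rate, which is produced by its neighbors' choices. Flattening the allocation changes the types, and can raise some of them. We are not aware of an earlier solution of this problem on general networks, or of the growth rates in Section VI.

## III. Model and problem formulation

### A. Population game

**i. Network.** There are finitely many populations $i$, with masses $s_i>0$ that sum to one. Let $B_{ij}\ge0$ be the expected number of neighbors in population $j$ of an agent in population $i$, multiplied by the probability that an infected agent attacks a given neighbor. Since edges are undirected,
$$s_iB_{ij}=s_jB_{ji}.\tag{1}$$
A *network* is any pair $(s,B)$ satisfying (1) whose *degrees* $d_i=\sum_jB_{ij}$ are positive. Degrees need not be integers. The network is *neutral* if $B_{ij}=d_iw_j$, where $w_j=s_jd_j/\sum_ks_kd_k$. This is the Chung–Lu case of [2].

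**ii. Actions.** An agent that invests $a\ge0$ is infected by each attack with probability $p(a)$. Every infection costs it $L>0$. Direct attacks reach every agent at rate $\tau>0$.

**Assumption 1.** The function $p$ is twice continuously differentiable, with $p(0)=1$, $p'<0<p''$, and $p(a)\to0$ as $a\to\infty$.

**Assumption 2.** $\tau L\,|p'(0)|\ge1$.

Both assumptions are in force throughout. By the second, the investment $a_0\ge0$ of an isolated agent solves $\tau L|p'(a_0)|=1$. For the parameters used in [2], $\tau L|p'(0)|$ is at least $10.5$.

**iii. Propagation.** Every infection, whatever its origin, can trigger attacks on neighbors. The attack rates $r_i$ and infection rates $y_i$ are the least nonnegative solution of
$$r_i=\tau+\sum_jB_{ij}y_j,\qquad y_i=p(a_i)\,r_i.\tag{2}$$
These are the mean equations of a multitype branching process. They are also the linearization, for rare infections, of the steady-state equations in [12].

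With $P=\operatorname{diag}(p(a_i))$, the solution is
$$y=\tau\sum_{k\ge0}(PB)^kP\mathbf 1.\tag{3}$$
It is finite exactly when $PB$ has spectral radius below one, and it is then the only solution of (2).

On a neutral network, $r_i=\tau+d_ie$, where
$$e=\sum_jw_jy_j=\frac{\tau\sum_jw_jp(a_j)}{1-\sum_jw_jd_jp(a_j)}.$$
In [2], the exposure $e$ is assumed to depend on investments only through the numerator. Multi-hop propagation adds the denominator.

**iv. Social cost.** The social cost is $C=\sum_is_i(Ly_i+a_i)$, and $C^\star$ denotes its minimum. Penalties are transfers and do not enter $C$.

### B. Penalties on losses

A *penalty* is any function $\phi:(0,\infty)\to\mathbb R\cup\{+\infty\}$, applied to every agent's long-run infection rate. It may be chosen with full knowledge of the network. An agent is infinitesimal, takes its attack rate $r$ as given, and minimizes
$$Lrp(a)+\phi(rp(a))+a.\tag{4}$$
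A *Nash equilibrium* (NE) is a profile with finite rates in which every agent attains a finite minimum of (4). The *cap at level $z$* is the penalty equal to $0$ on $(0,z]$ and $+\infty$ above $z$.

Menus of schedules are covered, since a menu acts as its pointwise minimum. So are schedules that depend on network-wide statistics, which no single agent can move.

Members of a population may choose different best responses. We treat this by splitting the population into finitely many parts and dividing its column of $B$ in proportion to their masses. Splitting preserves (1), neutrality and the degree distribution. Finitely many parts suffice by Carathéodory's theorem, because attack rates and social cost depend only on each population's means of $a$ and $p(a)$.

Section VI also considers penalties applied to the *indirect* infection rate $p(a)(r-\tau)$ alone. We do not consider a regulator who sees the direct and indirect rates separately. The direct rate $\tau p(a)$ would reveal the investment, and our lower bounds would not apply.

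## IV. Preliminaries

Write $q=1/p(a)\ge1$, and let $c(q)$ be the investment needed to reach $q$. Profiles of finite cost correspond to positive vectors $y$ with $q_i=r_i/y_i\ge1$, where $r=\tau\mathbf 1+By$. In these terms, an agent chooses $y\in(0,r]$ to minimize $Ly+\phi(y)+c(r/y)$.

Define
$$\kappa(a)=\frac{p(a)p''(a)}{p'(a)^2},\qquad h(q)=qc'(q).$$
Since $c'(q)=p^2/|p'|$, differentiation gives
$$\frac{d\log c'}{d\log q}=\kappa-2,\qquad\frac{d\log h}{d\log q}=\kappa-1.\tag{5}$$
Thus $\kappa\ge1$ means that $p$ is log-convex, and $\kappa\le2$ means that $c$ is concave. Assumption 2 reads $c'(1)\le\tau L$.

The function $q^2c'(q)=1/|p'|$ increases strictly to infinity. For $r\ge\tau$ we can therefore define $Q(r)$ and $Y(r)$ by
$$Q(r)^2c'(Q(r))=Lr^2/\tau,\qquad Y(r)=r/Q(r).\tag{6}$$
The function $Q$ increases from $q_0=1/p(a_0)$ to infinity. With $\kappa$ evaluated at the investment $c(Q(r))$,
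$$\frac{d\log Y}{d\log r}=1-\frac2\kappa.\tag{7}$$

**Lemma 1.** A social optimum exists. Wherever $C$ is finite,
$$\frac{\partial C}{\partial q_i}=s_i\Big(c'(q_i)-\frac{Ly_i^2}{\tau}\Big).$$
At every optimum these derivatives vanish, that is, $y_i=Y(r_i)$ for all $i$.

**Lemma 2.** Let $y_1$ and $y_2$ be best responses to attack rates $r_1<r_2$ under the same penalty. If $y_1>y_2$, then $h$ is not strictly increasing on $[r_1/y_1,\,r_2/y_2]$. In particular, $y_1\le y_2$ if $\kappa>1$ everywhere.

*Proof:* Both lemmas are proved in Appendix A. ∎

The lemmas show what is special about $1<\kappa<2$. The planner wants the agents that are attacked most to be infected least. Under any penalty, they are infected at least as often as everyone else.

## V. Main results: the best penalty on losses

### A. When externalities can be fully internalized

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

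(a) On every neutral network with two populations, some penalty has a socially optimal NE.

(b) $\kappa(a)\notin(1,2)$ for all $a>a_0$.

(c) There is a penalty $\phi^\star$, depending only on $p$, $\tau$ and $L$, under which every social optimum of every network is an NE.

If $\kappa\ge2$ on $(a_0,\infty)$, then $\phi^\star$ can be chosen so that the NE is unique on every network.

*Proof:* See Appendix B. ∎

The schedule is
$$\phi^\star(Y(t))=L\int_\tau^t\Big(\frac u\tau-1\Big)Y'(u)\,du,\qquad t\ge\tau,\tag{8}$$
with $\phi^\star=+\infty$ outside the range of $Y$. We claim no uniqueness when $\kappa\le1$. For exponential $p$, agents are indifferent among all permitted rates.

**Example.** For $p(a)=(1+a)^{-\zeta}$ we have $\kappa=1+1/\zeta$.

- If $\zeta<1$, the total charge $Ly+\phi^\star(y)$ is an affine function of $y^{2/(1-\zeta)}$ on the range of $Y$.
- If $\zeta=1$, that range is the single point $\sqrt{\tau/L}$.
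- If $\zeta>1$, condition (b) fails.

### B. Optimality of a flat cap

We now solve the regulator's problem in the range where Theorem 1 is negative, including the endpoint $\kappa=2$. For $\sigma\ge1$, let
$$G(\sigma)=\frac{\tau L}{\sigma}+\sum_is_i\,c(\sigma+d_i).\tag{9}$$
This is the social cost when every agent has infection rate $\tau/\sigma$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $1<\kappa(a)\le2$ for all $a\ge0$. Fix any network. Then $G$ has a unique minimizer $\sigma^\star$, and the following hold.

(a) The cap at level $\tau/\sigma^\star$ has a unique NE. In it, population $i$ invests $c(\sigma^\star+d_i)$, and the social cost is $G(\sigma^\star)$.

(b) Every NE of every penalty has social cost at least $G(\sigma^\star)$, with equality only for the profile in (a).

*Proof:* See Appendix C. ∎

**Corollary 1.** Under the hypotheses of Theorem 2, the least social cost attainable by a penalty depends on the network only through its degree distribution. It does not decrease when that distribution becomes stochastically larger. It does not increase under a mean-preserving spread.

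*Proof:* For each $\sigma$, the function $d\mapsto c(\sigma+d)$ in (9) is increasing and concave. ∎

A regulator confined to these penalties therefore gains nothing from learning who is connected to whom, once the degree distribution is known.

## VI. Effects of the maximum degree on inefficiency

In this section $p(a)=(1+a)^{-\zeta}$ with $\zeta\ge1$, and we put $\theta=1/\zeta$. Then $c(q)=q^\theta-1$.

The *inefficiency* of a class of penalties on a network is the infimum of $C/C^\star$ over all penalties in the class and all their NEs. A *proportional* penalty charges $b\ge0$ times either the total losses or the indirect losses. The latter is the rule in the power-function example of [2].

Define
$$f(x)=\min_{\sigma\ge1}\Big\{\frac{\tau L}\sigma+(\sigma+x)^\theta-1\Big\},\qquad M=\sup_{x>0}\frac{x^{\theta^2}}{f(x)},$$
$$K=\frac{(\theta^\theta M)^{1/(1+\theta)}}{1+\theta},\qquad\gamma=\frac{\theta(1-\theta)}{1+\theta}=\frac{\zeta-1}{\zeta(\zeta+1)}.$$

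**Theorem 3.** Let $p(a)=(1+a)^{-\zeta}$, and fix $\zeta\ge1$, $\tau$ and $L$ with $\zeta\tau L\ge1$. As $\Delta\to\infty$, the supremum of the inefficiency over networks with all degrees at most $\Delta$ is $\Theta(\Delta^\alpha)$, with $\alpha$ as follows.

| Penalties allowed | Neutral networks | All networks |
|---|---|---|
| None, or all proportional penalties | $\dfrac1{2\zeta}$ | $\dfrac{\zeta^2+1}{\zeta(\zeta+1)^2}$ |
| All penalties on total losses, or all penalties on indirect losses | $\dfrac{\zeta-1}{2\zeta^2}$ | $\dfrac{\zeta-1}{\zeta(\zeta+1)}$ |

For $\zeta>1$, penalties on total losses and all networks, the supremum is $(1+o(1))K\Delta^\gamma$.

*Proof:* See Appendix E. ∎

With no penalty the bounds hold for every NE, so the first row also gives the price of anarchy. Proportional penalties leave its order unchanged. A cap always lowers the exponent, and at $\zeta=1$ it removes an inefficiency of order $\sqrt\Delta$ entirely. The remaining exponent is at most $1/8$ on neutral networks, attained at $\zeta=2$. On general networks it is at most $3-2\sqrt2$, attained at $\zeta=1+\sqrt2$.

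The upper bounds rest on a comparison between the social optimum and the degrees.

**Lemma 3.** In the setting of Theorem 3, let all degrees be at most $\Delta$, where $\Delta\ge1$. Then $C^\star\ge f(0)>0$ and
$$\sum_is_id_i^\theta\le\big(K\Delta^\gamma+O(1)\big)\,C^\star.$$
On neutral networks, the left side is also $O(\Delta^{\theta(1-\theta)/2})\,C^\star$. The implied constants depend only on $\zeta$ and $\tau L$.

*Proof:* See Appendix D. ∎

## VII. Numerical example

Take $\zeta=2$ and $\tau L=1/2$. Consider clients (population 1) and hubs (population 2), with $B_{12}=70$, $B_{21}=1998$ and $B_{11}=B_{22}=0$. By (1), $s=(1998,70)/2068$.

The rates $y=(\tau/2,\tau/10)$ give $q=(16,10^4)$, and the derivatives in Lemma 1 vanish there. Since $p$ is log-convex, this profile is the optimum by the convexity argument in Appendix B. The other two rows below come from (9) and (15).

| Regime | Investments (client, hub) | Losses (client, hub) | Social cost |
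|---|---|---|---|
| Social optimum | 3, 99 | 0.25, 0.05 | 6.49 |
| Best penalty (cap) | 7.54, 43.73 | 0.17, 0.17 | 8.94 |
| No penalty | 11.72, 28.40 | 6.36, 14.70 | 18.93 |

Without regulation the hubs invest too little, and the far more numerous clients spend heavily to defend themselves. The cap shifts spending to the hubs until the infection rates are equal. The planner would go further, but by Lemma 2 no penalty on total losses can follow.

## VIII. Conclusions

Under linear multi-hop propagation, the value of charging victims for their losses is decided by the curvature of the infection probability. If the curvature avoids $(1,2)$, one schedule supports the optimum on all networks. If it stays in $(1,2]$, a flat cap is the best penalty on total losses. For the power family, we determined the worst-case order of the remaining inefficiency.

We have not identified the best penalty when $\kappa$ crosses $1$ or $2$. Our proofs also use common values of $\tau$, $L$ and $p$, and they do not cover models in which infection saturates.

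## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* By (3), $C$ is a sum of nonnegative continuous functions of the investments, so it is lower semicontinuous. It is at least $\sum_is_ia_i$, and it is finite when all investments are large. Hence a minimizer exists.

On the relatively open set where $C$ is finite, $y=\tau(D-B)^{-1}\mathbf 1$ with $D=\operatorname{diag}(q_i)$. By (1), $D-B$ is self-adjoint for the inner product $\langle u,v\rangle=\sum_is_iu_iv_i$. Writing $\mathbf e_i$ for the $i$-th coordinate vector,
$$\frac{\partial\langle\mathbf 1,y\rangle}{\partial q_i}=-y_i\langle\mathbf 1,(D-B)^{-1}\mathbf e_i\rangle=-\frac{s_iy_i^2}\tau.$$
This gives the formula for the derivative.

At an optimum, the derivative is zero if $q_i>1$ and nonnegative if $q_i=1$. In the second case $y_i=r_i\ge\tau$, so $Ly_i^2/\tau\ge\tau L\ge c'(1)$, and the derivative is again zero. Multiplying by $q_i^2$ and comparing with (6) gives $q_i=Q(r_i)$. ∎

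The parts of a split population share an attack rate, so they invest equally at an optimum. Hence splitting does not change $C^\star$.

*Lemma 2.* If $y_1>y_2$, then $y_2<y_1\le r_1<r_2$, so both choices are available to both agents. Adding the two best-response inequalities cancels the losses and the penalties, and leaves
$$c(r_2/y_2)-c(r_1/y_2)\le c(r_2/y_1)-c(r_1/y_1).$$
Equivalently,
$$\int_{r_1}^{r_2}\big[h(r/y_2)-h(r/y_1)\big]\frac{dr}r\le0.$$
This is impossible if $h$ increases strictly on the stated interval. ∎

## Appendix B. Proof of Theorem 1

Clearly (c) implies (a).

*(a) implies (b).* Suppose that $1<\kappa(a)<2$ for some $a>a_0$. By continuity, there are $\tau<r_1<r_2$ such that $1<\kappa<2$ at all investments corresponding to $[Q(r_1),Q(r_2)]$. Put $y_k=Y(r_k)$. By (7), $y_1>y_2$. By (5), $h$ increases strictly on $[r_1/y_1,r_2/y_2]$.

Let $e=(y_1+y_2)/2$. Consider the neutral network with $d_k=(r_k-\tau)/e$ and $s_k\propto1/d_k$, so that $w_1=w_2=1/2$. By Lemma 1, the exposure $e'$ at any optimum satisfies $e'=\frac12\sum_kY(\tau+d_ke')$, that is,
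$$1=\frac12\sum_{k=1}^2\frac{\tau/e'+d_k}{Q(\tau+d_ke')}.$$
The right side decreases strictly in $e'$, and $e'=e$ is a solution. The optimum therefore has attack rates $r_k$ and infection rates $y_k$. By Lemma 2, it is not an NE of any penalty.

*(b) implies (c).* Since $\kappa$ is continuous, either $\kappa\le1$ throughout $[a_0,\infty)$ or $\kappa\ge2$ throughout it. In both cases $Y$ is monotone by (7), so (8) is well defined.

An agent with attack rate $r\ge\tau$ chooses among the rates $Y(t)\le r$. The admissible values of $t$ form an interval containing $r$. Its cost is
$$U(t)=LY(t)+\phi^\star(Y(t))+c(r/Y(t)).$$
By (6), $h(t/Y(t))=LtY(t)/\tau$. Therefore
$$U'(t)=\frac{Y'(t)}{Y(t)}\Big[h\Big(\frac t{Y(t)}\Big)-h\Big(\frac r{Y(t)}\Big)\Big].\tag{10}$$

Suppose that $\kappa\le1$. Then $Y'<0$ and $Y(t)\le\tau/q_0$. Both arguments of $h$ lie in $[q_0,\infty)$, where $h$ is nonincreasing. Hence $(t-r)U'(t)\ge0$.

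Suppose instead that $\kappa\ge2$. Then $Y'\ge0$, and we claim that the bracket in (10) has the strict sign of $t-r$. If $r/Y(t)\ge q_0$, this holds because $h$ increases strictly on $[q_0,\infty)$. Otherwise $q:=r/Y(t)<q_0\le t/Y(t)$, so $t>r$. Since $q^2c'(q)<q_0^2c'(q_0)=\tau L$,
$$h(q)<\frac{\tau L}q\le LY(t)\le\frac{LtY(t)}\tau=h\Big(\frac t{Y(t)}\Big),$$
which proves the claim.

In both cases $t=r$ minimizes $U$, so $Y(r)$ is a best response. By Lemma 1, every optimum is an NE.

*Uniqueness.* When $\kappa\ge2$, the strict sign in (10) gives $U(t)>U(r)$ unless $Y(t)=Y(r)$. Every NE thus has $y_i=Y(r_i)$ for all $i$. It is then a stationary point of $C$ with all $a_i\ge a_0$.

On $[a_0,\infty)$ the function $p$ is log-convex. Every product of factors $p(a_i)$ in (3) is therefore convex in the investments, and the terms with $k=0$ make $C$ strictly convex where it is finite. Hence there is at most one such stationary point. ∎

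## Appendix C. Proof of Theorem 2

By (5), $c$ is concave and $h$ is strictly increasing.

*The minimizer.* We have
$$\sigma^2G'(\sigma)=\sum_is_i\frac{\sigma^2}{\sigma+d_i}\,h(\sigma+d_i)-\tau L.$$
The right side increases strictly to infinity. At $\sigma=1$ it is at most $c'(1)-\tau L\le0$. So the minimizer is unique, and it satisfies
$$(\sigma^\star)^2\sum_is_i\,c'(\sigma^\star+d_i)=\tau L.\tag{11}$$

*Part (a).* Let $r\ge\tau$ and $y<\tau/\sigma^\star$. By (11) and the concavity of $c$,
$$h(r/y)>\sigma^\star c'(\sigma^\star)\ge\tau L/\sigma^\star>Ly.$$
The derivative of $Ly+c(r/y)$ is $L-h(r/y)/y$, which is therefore negative. The rate $\tau/\sigma^\star\le r$ is feasible, so it is the unique best response to every $r\ge\tau$. Equation (2) then gives $q_i=\sigma^\star+d_i$.

*Part (b).* Fix an NE of some penalty, and set $\mu_i=c'(q_i)/y_i$. This is the marginal investment needed to hold $y_i$ fixed as attacks increase. We first show that
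$$y_i>y_j\ \Longrightarrow\ \mu_i<\mu_j.\tag{12}$$
If $y_i>y_j$, Lemma 2 gives $r_i\ge r_j$. Since $h$ increases strictly and $c'$ is nonincreasing,
$$\mu_i=\frac{h(r_i/y_i)}{r_i}<\frac{h(r_i/y_j)}{r_i}=\frac{c'(r_i/y_j)}{y_j}\le\frac{c'(r_j/y_j)}{y_j}=\mu_j.$$

Let $\bar y=\sum_is_iy_i$, $z=\min(\bar y,\tau)$ and $\sigma=\tau/z\ge1$. By concavity and (2),
$$c(\sigma+d_i)-c(q_i)\le\mu_iy_i(\sigma+d_i-q_i)=\mu_i\Big[\sigma(y_i-z)+\sum_jB_{ij}(y_i-y_j)\Big].$$
Put $\mu^\circ=\max\{\mu_i:y_i\ge z\}$. The set is nonempty because $z\le\bar y$. Summing with weights $s_i$ and using the symmetry (1), we obtain
$$\begin{aligned}G(\sigma)-C\le{}&(\sigma\mu^\circ-L)(\bar y-z)+\sigma\sum_is_i(\mu_i-\mu^\circ)(y_i-z)\\&+\frac12\sum_{i,j}s_iB_{ij}(\mu_i-\mu_j)(y_i-y_j).\end{aligned}$$

Every summand in the second and third terms is nonpositive, by (12) and the choice of $\mu^\circ$. The first term vanishes if $\bar y\le\tau$. Otherwise $z=\tau$, $\sigma=1$ and $\mu^\circ\le c'(1)/\tau\le L$, so it is nonpositive. Hence $C\ge G(\sigma)\ge G(\sigma^\star)$.

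Now suppose that equality holds. If some $y_i<z$, the second term is negative by (12). So $y_i\ge z$ for all $i$. If $\bar y>\tau$, the first two terms add up to $\sum_is_i(\mu_i-L)(y_i-\tau)$. This is negative, because $\mu_i\le c'(1)/y_i<L$ whenever $y_i>\tau$. Therefore $\bar y=z$, every $y_i$ equals $z$, and $\sigma=\sigma^\star$. ∎

## Appendix D. Proof of Lemma 3

The function $f$ is a minimum of concave increasing functions, so it is concave and nondecreasing. Also $f(0)>0$ and $f(x)\ge x^\theta-1$. With $A=1+2/f(0)$, it follows that
$$1+x^\theta\le Af(x).\tag{13}$$
In particular, $M$ is finite.

Let $y$ be the infection rates at an optimum, and put $x_i=(By)_i/y_i$. Lemma 1 gives $Ly_i^2/\tau=c'(q_i)\le c'(1)\le\tau L$, so $\tau/y_i\ge1$. Since $q_i=\tau/y_i+x_i$,
$$C^\star\ge\sum_is_if(x_i)\ge f(0).\tag{14}$$

*General networks.* Put $F_{ij}=f(d_iy_j/y_i)/d_i$. Jensen's inequality with weights $B_{ij}/d_i$ gives $f(x_i)\ge\sum_jB_{ij}F_{ij}$. Thus
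$$C^\star\ge\sum_{i,j}s_iB_{ij}F_{ij},\qquad\text{while}\qquad\sum_is_id_i^\theta=\sum_{i,j}s_iB_{ij}d_i^{\theta-1}.$$
By (1), it suffices to show for each pair $i,j$ that
$$d_i^{\theta-1}+d_j^{\theta-1}\le\big(K\Delta^\gamma+(K+1)A\big)(F_{ij}+F_{ji}).$$

For any $u,n,x>0$, the weighted arithmetic–geometric mean inequality and the definition of $M$ give
$$f(x)+\frac un\Big(\frac{un}x\Big)^\theta\ge(1+\theta)\Big[\frac{f(x)}{\theta^\theta x^{\theta^2}}\Big]^{1/(1+\theta)}u^\theta n^{-\gamma}\ge\frac{u^\theta}{Kn^\gamma}.$$
Label the pair so that $t=y_j/y_i\le1$. Take $u=d_i$, $n=d_j$ and $x=d_it$, and divide by $d_i$. Since $(d_j/t)^\theta\le d_jF_{ji}+1$, we get
$$d_i^{\theta-1}\le K\Delta^\gamma(F_{ij}+F_{ji})+Kd_j^{\gamma-1}.$$
Because $t\le1$ and $0\le\gamma\le\theta$, both $d_j^\gamma$ and $d_j^\theta$ are at most $1+(d_j/t)^\theta$. By (13), this is at most $Ad_jF_{ji}$. So $Kd_j^{\gamma-1}+d_j^{\theta-1}\le(K+1)AF_{ji}$, and the inequality for the pair follows.

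*Neutral networks.* Here $x_i=d_ie/y_i$ with $e=\sum_jw_jy_j$. Therefore $\sum_is_id_i(d_i/x_i-1)=0$.

Let $m=\Delta^{(1-\theta)/2}\ge1$. We claim that for $0<d\le\Delta$ and $x>0$,
$$d^\theta\le2m^\theta(1+x^\theta)+m^{\theta-2}d\,(d/x-1).$$
There are three cases.

- If $d\le x$, the last term is at least $-m^{\theta-2}\Delta^{1-\theta}d^\theta\ge-m^\theta x^\theta$, and $d^\theta\le m^\theta x^\theta$.
- If $x<d\le2m\max(1,x)$, the last term is positive and the first term is at least $d^\theta$.
- If $d>2m\max(1,x)$, then $d/x-1\ge m$, so the last term is at least $m^{\theta-1}d\ge d^\theta$.

Apply the claim to $(d_i,x_i)$ and average with weights $s_i$. The last terms cancel, and (13) and (14) give $\sum_is_id_i^\theta\le2Am^\theta C^\star$. ∎

## Appendix E. Proof of Theorem 3

Set $m=\Delta^{(1-\theta)/2}$ for neutral networks and $m=\Delta^{(1-\theta)/(1+\theta)}$ for general networks. Let $\eta=1/(1+\zeta)$. The two rows of the table assert the orders $(m\Delta^\theta)^\eta$ and $m^\theta$, respectively. In both columns, Lemma 3 gives $\sum_is_id_i^\theta=O(m^\theta)C^\star$ and $C^\star\ge f(0)$. We write $v_i=r_i-\tau$ for the rate of indirect attacks.

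**1) Upper bounds for arbitrary penalties.** For total losses, Theorem 2 provides an NE of cost
$$G(\sigma^\star)\le G(1)\le\tau L+\sum_is_id_i^\theta.$$
The inefficiency is therefore $O(m^\theta)$, and it is at most $K\Delta^\gamma+O(1)$.

For indirect losses, cap the indirect infection rate at $\tau$. The best choice of $q$ is the larger of $v/\tau$ and the unregulated choice. It is continuous in $v$ and gives $y\le2\tau$. Brouwer's theorem therefore provides an NE with all $y_i\le2\tau$, and hence $v_i\le2\tau d_i$. In that NE the choice $q=1+2d_i$ is permitted and costs at most $\tau L+2d_i^\theta$. No agent's cost is higher, so the inefficiency is again $O(m^\theta)$.

**2) Upper bound without a penalty.** Put $\xi_i=1+a_i$ and $\lambda=\zeta\tau L\ge1$. The best response satisfies $\xi_i^{1+\zeta}=\zeta Lr_i$, so $Ly_i=\theta\xi_i$. The NEs are thus the solutions with $\xi_i\ge1$ of
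$$\xi_i^{1+\zeta}=\lambda+(B\xi)_i.\tag{15}$$
Let $X=(\lambda+\Delta)^\theta$. The map $\xi\mapsto(\lambda+B\xi)^\eta$ preserves the box $1\le\xi_i\le X$, so an NE exists. Evaluating (15) at the largest coordinate shows that every NE lies in this box. Hence $\xi_i\le\lambda^\eta+(d_iX)^\eta$.

Since $\eta\le\theta$, we have $d^\eta\le m^\eta\big(1+(d/m)^\theta\big)$, and so $\sum_is_id_i^\eta=O(m^\eta)C^\star$. Consequently
$$C\le(1+\theta)\sum_is_i\xi_i=O\big((m\Delta^\theta)^\eta\big)\,C^\star.$$
The bound also covers the proportional class, which contains $b=0$.

**3) Two networks for the lower bounds.** For the neutral and general cases, respectively, take
$$B=\begin{pmatrix}\frac12&m-\frac12\\[3pt]\frac\Delta{2m}&\Delta-\frac\Delta{2m}\end{pmatrix},\qquad B=\begin{pmatrix}0&m\\[3pt]\frac\Delta2&\frac\Delta2\end{pmatrix},$$
with $s_2/s_1=B_{12}/B_{21}$. The first network is neutral, with $w_1=1/(2m)$.

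In both networks the degrees are $m$ and $\Delta$, and $B_{12}\ge m/2$, $B_{22}\ge\Delta/2$ and $s_1\to1$. For large $\Delta$, the second row of $B$ exceeds the first entrywise. Hence $v_1<v_2$ at every profile with finite rates.

Consider the rates $y=(\tau,\tau/m)$. They give $1\le q_1\le3$ and $q_2=m+mB_{21}+B_{22}$.

- In the first network, $q_2\le3\Delta$ and $s_2\le2\Delta^{-\theta}$.
- In the second network, $q_2\le3m\Delta$ and $s_2\le2m/\Delta$.

In either case $s_2q_2^\theta\le6$, so $C^\star=O(1)$.

**4) Lower bounds for arbitrary penalties.** Lemma 2 also holds for penalties on the indirect rate $z=v/q$. Indeed, the agent then minimizes $Lz+\phi(z)+\tilde c(v/z)$, where $\tilde c(q)=c(q)+\tau L/q$. The function $q\tilde c'(q)=h(q)-\tau L/q$ increases strictly, so the same proof applies.

Consider any NE of either kind of penalty on a network from step 3. Since $v_1<v_2$, the penalized rate of every agent in population 1 is at most that of every agent in population 2. Let $\bar p_1$ be the mean infection probability in population 1, and $\bar y_2$ the mean infection rate in population 2. Then $\bar p_1v_1\le\bar y_2$.

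On the other hand, $v_1\ge B_{12}\bar y_2\ge m\bar y_2/2$. Thus $\bar p_1\le2/m$. By Jensen's inequality, population 1 invests at least $(m/2)^\theta-1$ on average. The inefficiency is always at least one, so it is $\Omega(m^\theta)$.

**5) Lower bound for proportional penalties.** An agent behaves as if it were unregulated and had attack rate $\hat r=(1+b)r$ or $\hat r=\tau+(1+b)v$. In both cases
$$(1+b)v\le\hat r\le(1+b)r,\qquad\xi^{1+\zeta}=\zeta L\hat r.$$
It follows that $\xi_j\le\zeta L(1+b)y_j$, and therefore
$$\xi_i^{1+\zeta}\ge\zeta L(1+b)(By)_i\ge(B\xi)_i.$$
On the networks of step 3, this gives $\xi_2\ge(\Delta/2)^\theta$, and then $\xi_1^{1+\zeta}\ge(m/2)(\Delta/2)^\theta$. Hence $C=\Omega\big((m\Delta^\theta)^\eta\big)$, uniformly in $b$.

**6) The leading constant.** Let $\theta<1$. The ratio $x^{\theta^2}/f(x)$ tends to zero at both ends of $(0,\infty)$, so it attains $M$ at some $x$. Let $\sigma$ attain the minimum that defines $f(x)$, and put
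$$n=\big(\theta f(x)\,x^\theta\Delta^{1-\theta}\big)^{1/(1+\theta)}.$$
Then $n\to\infty$ and $n=o(\Delta)$. Take the network with $B_{12}=n$, $B_{21}=\Delta$, $B_{11}=B_{22}=0$ and $s_2/s_1=n/\Delta$.

The rates $y_1=\tau/\sigma$ and $y_2=xy_1/n$ give $q_1=\sigma+x$ and $q_2=(\sigma+\Delta)n/x$. Therefore
$$C^\star\le f(x)+(1+o(1))\frac n\Delta\Big(\frac{n\Delta}x\Big)^\theta=(1+\theta+o(1))f(x).$$
By Theorem 2, every NE of every penalty on total losses costs at least $s_1(n^\theta-1)$. The inefficiency is thus at least
$$(1-o(1))\frac{n^\theta}{(1+\theta)f(x)}=(1-o(1))K\Delta^\gamma,$$
which matches step 1. ∎
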